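# Unconditional Quantile Regression for Streaming and Merged Datasets: Minimax Rates under a Storage Limit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Renewable estimators need no restriction on the number of data batches, whereas divide-and-conquer estimators usually do. We show that, for unconditional quantile regression, no choice of summaries removes this difference. We consider a known number $N$ of iid bounded observations, a logit model at the target quantile, and an outcome density that is bounded away from zero and has known smoothness $s\ge1$. Summaries have $B$ bits, with $B$ at least a fixed power of $\log N$, and are passed on without feedback.

Renewable updating attains the full-data rate $R_0=N^{-s/(2s+1)}$. Up to logarithmic factors, one-shot aggregation of equal batches attains it if and only if there are at most $B^2N^{(2s-1)/(2s+1)}$ batches or each has at most $B^2$ observations. For merging along the least favorable tree, the minimax rate is $R_0\vee(NB)^{-2s/(4s+3)}$, up to logarithms, when the tree is known in advance. When it is not, the rate is $R_0\vee(NB^2)^{-s/(2s+2)}$, up to a factor $N^{o(1)}$. For $s=2$ and polylogarithmic $B$, renewable updating and the two kinds of merging therefore have exponents $2/5$, $4/11$ and $1/3$.

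**KEYWORDS:** Divide-and-conquer; Mergeable summaries; Minimax rate; Renewable estimation; Unconditional quantile regression

## 1. Introduction

Unconditional quantile regression (UQR), due to Firpo, Fortin, and Lemieux (2009), measures how a marginal quantile of an outcome responds to a shift in the covariates. Its target is the unconditional quantile partial effect (UQPE). This is a regression functional divided by the density of the outcome at the quantile.

Jiang and Yu (2024) developed a renewable UQPE estimator in the sense of Luo and Song (2020). It updates a small summary whenever a batch arrives. Their main argument for this approach is that averaging methods, such as those of Schifano et al. (2016), restrict the number of batches, while renewable updating does not. They also propose it for data divided among devices.

Renewable updating must visit the batches one after another. Distributed systems would rather summarize the batches separately and merge the results. Volgushev, Chao, and Cheng (2019) showed that a restriction on the number of batches is necessary for averaged quantile regression estimators, but that result concerns averaging. We ask whether some better summary would make merging as accurate as renewable updating. For the UQPE the answer is no, and we determine how much is lost. Three difficulties arise.

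First, the density is needed at an unknown point. A batch locates that point less accurately than the full sample does, so it does not know which of its observations will matter. A lower bound must quantify this for arbitrary summaries, while the logit model holds exactly at every candidate quantile.

Second, a matching estimator must follow the quantile, the logit coefficient and the local density through an arbitrary sequence of merges.

Finally, the usual way to bound mergeable summaries from below is to examine one round of simultaneous messages. Here that gives the wrong exponent. We must show that the losses at different levels of the tree compound.

Several lines of earlier work are close to ours. Feldman et al. (2010) proved that merging can simulate deterministic streaming computation of symmetric functions, and constructed promise problems for which it cannot. Agarwal et al. (2013) developed the theory of mergeable summaries. Price and Xun (2024) proved a lower bound for such summaries in principal component analysis with adversarial data. The lower bounds of Feldman et al. and of Price and Xun both use simultaneous messages.

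In statistics, Zhang et al. (2013) and Barnes, Han, and Özgür (2020) bounded the information carried by short messages. Acharya et al. (2022) showed that interaction gives a polynomial gain for block-sparse means. Quan and Lin (2024) found the memory needed to estimate a whole regression function in one pass. To our knowledge, the rates below were not known for the UQPE or for the density at a quantile.

Our contributions hold under conditions C1–C3 of Section 3, for summaries of at least polylogarithmic size.

1. We find the one-shot minimax rate, up to logarithms, for every common batch size. It shows that a restriction on the number of batches is unavoidable unless the batches are very small.
2. We find the worst-case rate, up to logarithms, for merging along a tree known in advance.
3. We find the rate, up to $N^{o(1)}$, for summaries that must work under every merging order. With small summaries it is polynomially slower again.

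Section 2 explains the mechanism. Section 3 gives the model, Section 4 the estimators, and Section 5 the minimax rates. Section 6 is a discussion. The proofs are in the Appendix.

## 2. Motivating Example

The stock data of Jiang and Yu (2024) contain about 1.3 million returns from 871 trading days. An analyst could update one summary every evening. She could instead compute a separate summary for each day and combine them once. A database could also merge summaries by day, firm or sector, in an order decided by later queries. We use this example only for its layout, since our theory concerns iid data.

The following heuristic shows why the choices differ. Divide the range of the outcome into cells of length $h$, the bandwidth. A group of $t$ observations locates the quantile within a window of length about $t^{-1/2}$. The window holds about $\sqrt t$ observations and $1/(h\sqrt t)$ cells. To preserve everything relevant, the group must store about

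$$\min\{\sqrt t,\ 1/(h\sqrt t)\}$$

numbers. This is small for very small and for very large groups, and it peaks at $h^{-1/2}$ when $t=1/h$.

A renewable summary passes this peak once, after seeing a negligible part of the data. In a balanced merge, every observation passes through it. If the tree is known, groups that will be merged can agree to watch the same fraction $B\sqrt h$ of the cells. If it is not known, they cannot coordinate in this way, and we show that only a fraction of about $B^2h$ of the information survives.

## 3. Standard Unconditional Quantile Regression and Its Aggregation

Fix $\tau\in(0,1)$. Let $q=q_\tau$ be the $\tau$th quantile of $Y$, let $f$ be its density, and put $\Lambda(z)=1/(1+e^{-z})$. Under the logit specification of Firpo, Fortin, and Lemieux (2009),

$$\mathbf{UQPE}_\tau=\frac{\delta}{f(q)},\qquad \delta=\beta\,\mathrm E\,\Lambda'(X^\top\beta).\tag{3.1}$$

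The slope coordinates of this vector are the partial effects. Fix $s\ge1$ and $p\ge2$, and put $d=\lceil s\rceil-1$. Let $C_0$ be a constant that is sufficiently large in terms of $\tau,s,p$. The class $\mathcal P$ consists of the laws satisfying the following conditions.

**C1.** $Y\in[0,1]$ and $1/C_0\le f\le C_0$ on $[0,1]$. The first $d$ derivatives of $f$ are bounded by $C_0$, and $|f^{(d)}(y)-f^{(d)}(y')|\le C_0|y-y'|^{s-d}$.

**C2.** $X\in[-1,1]^p$, its first coordinate is $1$, and the smallest eigenvalue of $\mathrm E XX^\top$ is at least $1/C_0$.

**C3.** $\mathrm P(Y>q\mid X)=\Lambda(X^\top\beta)$ with $\|\beta\|_1\le C_0$.

**Remark 3.1.** Condition C3 is model (3.2) of Jiang and Yu (2024), and their smoothness assumption corresponds to $s=2$. The boundedness conditions serve the upper bounds. The lower bounds hold for every larger class. Kato and Sasaki (2026) obtain a root-$N$ estimator of the UQPE under other modeling assumptions.

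We observe $N$ iid pairs $(X_i,Y_i)$. An *aggregation tree* is a rooted tree, chosen independently of the data, whose nodes hold disjoint batches that exhaust the sample. Every node has a nonempty batch or at least two children, so there are at most $2N$ nodes. Let $t_v$ be the number of observations in the subtree of node $v$.

Node $v$ computes a summary $M_v\in\{0,1\}^B$ from its batch, its children's summaries, private randomness and a public random seed. Computation inside a node is unrestricted. The estimate $\widehat U$ is computed from the root's summary. The *error* of a procedure on a tree is

$$\inf\Big\{x:\ \sup_{P\in\mathcal P}P\big(\|\widehat U-\mathbf{UQPE}_\tau\|>x\big)\le1/4\Big\}.$$

Procedures may depend on $N,B,\tau,s,p,C_0$. We study the smallest worst-case error in four settings.

- **Renewable updating, $R_{\rm ren}$.** The tree is a path with arbitrary batch sizes.
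- **One-shot aggregation, $R_{\rm one}(k)$.** There are $b=N/k\ge2$ leaves with $k$ observations each, attached to an empty root.
- **Scheduled merging, $R_{\rm sch}$.** The tree is arbitrary, and the rule at each node may depend on the whole tree.
- **Mergeable summaries, $R_{\rm mrg}$.** The tree is arbitrary. The rule at $v$ may depend on the subtree of $v$, including the indices of its observations, but not on the rest of the tree.

Write $\ell=\log N$ and $R_0=N^{-s/(2s+1)}$. Constants $c,C$ depend only on $\tau,s,p,C_0$, and $N$ is sufficiently large in terms of these.

## 4. Streaming and Merged Datasets Analysis

The summary has three parts. Only the third depends on the setting. Stored observations and function values are rounded to multiples of $N^{-2}$.

### 4.1. Estimate $q_\tau$

We combine the shrinking window of Munro and Paterson (1980) with random halving. As in Agarwal et al. (2013), all merges are reduced to merges of equal size. For a large constant $A$, put

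$$w_j=A\ell^2\,2^{-j/2},\qquad W_j=2^{\lfloor j/2\rfloor},\qquad m_0=\lceil40C_0A\ell^2\rceil .$$

A *block of level $j$* represents $2^j$ observations. It stores a center $\hat c$, a vector $G_0\in\mathbb R^p$ and a list of at most $m_0$ observations. At level $0$, $\hat c=0$, $G_0=0$, and the list holds the single observation.

To form a block of level $j$ from two blocks of level $j-1$, add their vectors and pool their lists. If $j$ is even, delete each listed observation independently with probability $1/2$. Define

$$\widehat G(y)=G_0+W_j\sum_{i\in\text{list}}X_i\,\mathrm I(Y_i\le y).$$

Let $\hat c$ be the smallest $y\in[0,1]$ at which the first coordinate $\widehat G_1(y)$ reaches $\tau2^j$, or $1$ if there is none. The block's *window* is $[\hat c-w_j,\hat c+w_j]$.

Now prune the list. Remove each observation to the left of the window and add $W_jX_i$ to $G_0$. Discard those to the right. This leaves $\widehat G$ unchanged on the window. If more than $m_0$ observations remain, the list *overflows* and is truncated.

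A node turns its own observations into blocks of level $0$ and collects its children's blocks. It merges blocks of equal level, in a fixed order, until all levels differ. Let $I_v$ be the window of its largest block, which represents more than $t_v/2$ observations.

At the root, let $\hat q$ be the center of the largest block and $j_*$ its level. Put $\hat g=2^{-j_*}\widehat G(\hat q)$. This estimates $\mathrm E\{X\,\mathrm I(Y\le q)\}$.

### 4.2. Estimate $\beta$ and $\delta$

By C3, $\beta$ solves

$$\mathrm E\{X\Lambda(X^\top\beta)\}=\mathrm EX-\mathrm E\{X\,\mathrm I(Y\le q)\}.\tag{4.1}$$

The left side does not involve $Y$. Following Huggins, Adams, and Broderick (2017), we approximate it by polynomials. Since $\Lambda$ is analytic, there are polynomials $\lambda_0,\lambda_1$ of degree $O(\ell)$ within $1/N$ of $\Lambda,\Lambda'$ on $[-C_0,C_0]$.

Each node stores the exact sums of all monomials of the rounded covariates up to degree $O(\ell)$. From these the root computes

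$$\hat\beta\in\arg\min_{\|z\|_1\le C_0}\Big\|\frac1N\sum_iX_i\{\lambda_0(X_i^\top z)-1\}+\hat g\Big\|,\qquad \hat\delta=\frac{\hat\beta}{N}\sum_i\lambda_1(X_i^\top\hat\beta).\tag{4.2}$$

### 4.3. Estimate $f(q_\tau)$

Define

$$\phi_B(h)=\begin{cases}1,&\text{renewable},\\ 1\wedge B(k^{-1/2}+hk^{1/2}),&\text{one-shot},\\ 1\wedge B\sqrt h,&\text{scheduled},\\ 1\wedge B^2h,&\text{mergeable}.\end{cases}\tag{4.3}$$

Put $B'=B/\ell^4$. Let $h$ solve $Nh^{2s+1}\phi_{B'}(h)=1$, and round it down so that $1/h$ is an integer. Put $D=\lceil1/\phi_{B'}(h)\rceil$.

Divide $[0,1]$ into consecutively numbered cells of length $h$. For a cell $x$, let $e_{x,0},\dots,e_{x,d}$ be its orthonormal Legendre polynomials, extended by zero.

Observation $i$ receives a set $E_i$ of cells, independently of the data. It is *admitted* if $Y_i$ lies in one of them. The sets are chosen as follows.

- **Renewable.** $E_i$ contains all cells if $i$ enters at a node with $t_v\ge h^{-2}$. Otherwise it is empty.
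- **One-shot.** In batch $j$, $E_i$ contains the cells whose number is congruent to $j$ modulo $D$.
- **Scheduled.** Each maximal subtree with fewer than $h^{-2}$ observations uses one residue class of cells modulo $D$. The subtrees are treated in turn, and each takes the class with the fewest observations so far. All other observations receive all cells.
- **Mergeable.** Independently for each $i$, $E_i$ contains all cells with probability $1/D$. Otherwise it is empty.

Each node keeps a table. The entry for cell $x$ holds its number and the sums of $e_{x,j}(Y_i)$, $0\le j\le d$, over admitted observations. Cells without such observations have no entry.

A node adds its children's tables and its own admitted observations, and erases the cells that do not meet $I_v$. A table exceeding $B/2$ bits overflows and is truncated.

Let $n_x=\#\{i:x\in E_i\}$. This is determined by the tree in the one-shot and scheduled settings, and is a single counter in the other two. If $x$ is the cell containing $\hat q$, the root computes from its table

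$$\hat f=\frac1{n_x}\sum_{j=0}^de_{x,j}(\hat q)\sum_{i\text{ admitted}}e_{x,j}(Y_i).\tag{4.4}$$

### 4.4. Estimate $\mathbf{UQPE}_\tau$

**Algorithm 1.**

1. Visit each node after its children.
2. Merge the blocks and obtain $I_v$.
3. Add the covariate moments.
4. Update the table and erase the cells that miss $I_v$.
5. At the root, compute (4.2) and (4.4). Output $\widehat U=\hat\delta/\max\{\hat f,1/C_0\}$.

**Theorem 4.1.** *Assume C1–C3 and $B\ge\ell^{p+4}$. In each of the four settings, Algorithm 1 uses summaries of at most $B$ bits. Its error is at most $Ch^s$ on every tree of that setting, with $h$ as in Section 4.3.*

## 5. Minimax Rates

Write $a\approx a'$ if $\ell^{-C}\le a/a'\le\ell^C$.

**Theorem 5.1.** *Assume C1–C3 and $B\ge\ell^{p+4}$.*

*(i) We have $cR_0\le R_{\rm ren}\le CR_0$. The lower bound also holds for estimators that see all the data.*

*(ii) For every batch size $k$,*

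$$R_{\rm one}(k)\approx R_0\vee\min\Big\{(NB/\sqrt k)^{-s/(2s+1)},\ (NB\sqrt k)^{-s/(2s+2)}\Big\}.$$

*(iii) We have*

$$R_{\rm sch}\approx R_0\vee(NB)^{-2s/(4s+3)}.$$

*The lower bound in (iii) already holds on the balanced binary tree with one observation per leaf.*

Part (iii) includes an upper bound for every fixed tree. An argument that fixes the groups and lets them choose their messages freely therefore cannot prove a slower rate. The next theorem goes beyond this limit.

**Theorem 5.2.** *Assume C1–C3 and $B\ge\ell^{p+4}$, and put $R_*=R_0\vee(NB^2)^{-s/(2s+2)}$. Then*

$$e^{-C\sqrt{\ell\log\ell}}\,R_*\le R_{\rm mrg}\le\ell^CR_*.$$

*The lower bound holds even if the procedure need only work on binary trees with one observation per leaf.*

**Corollary 5.1.** *Under the same conditions, the following statements hold up to powers of $\log N$, both in the rates and in the inequalities.*

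*(i) One-shot aggregation attains $R_0$ if and only if $b\le B^2N^{(2s-1)/(2s+1)}$ or $k\le B^2$.*

*(ii) Scheduled merging attains $R_0$ on all trees if and only if $B\ge N^{1/(4s+2)}$. The same is true of mergeable summaries.*

**Table 1.** The case $s=2$, omitting factors $N^{o(1)}$.

| Setting | Rate with polylogarithmic $B$ | Bits needed for the rate $N^{-2/5}$ |
|---|---|---|
| Renewable | $N^{-2/5}$ | polylogarithmic suffices |
| One-shot, worst batch size | $N^{-4/11}$ | $N^{1/10}$ |
| Scheduled | $N^{-4/11}$ | $N^{1/10}$ |
| Mergeable | $N^{-1/3}$ | $N^{1/10}$ |

The one-shot rate is not monotone in the batch size. For $s=2$, polylogarithmic $B$ and $k=N^\alpha$, its exponent falls from $2/5$ at $\alpha=0$ to $4/11$ at $\alpha=2/11$. It returns to $2/5$ at $\alpha=2/5$, that is, at $N^{3/5}$ batches.

**Remark 5.1.** The same proofs give the same rates for each slope coordinate of (3.1). They also apply to $f(q_\tau)$ and its reciprocal, which determines the asymptotic standard error of a sample quantile.

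## 6. Discussion

In the model studied here, the advantage of renewable updating emphasized by Jiang and Yu (2024) holds against every way of merging small summaries. The cause is the density in (3.1). By Lemmas A.1 and A.2, the quantile and the numerator can be estimated within $\ell^2/\sqrt N$ on any tree.

The lower bounds rely on information flowing only toward the root. A system that can broadcast a sufficiently accurate pilot quantile before summarizing its data avoids the obstacle.

Our results concern rates for iid data at one quantile level, with $N$ and $s$ known. Algorithm 1 is designed to establish those rates. Its logarithmic factors are large, and we have not studied its finite-sample behavior or its limit distribution. We leave open the subpolynomial gap in Theorem 5.2, the case $s<1$, and the rate on each individual tree.

## Appendix A. Proof of Theorem 4.1

We use the following form of Chernoff's bound. If independent variables $\xi_i\in[0,z]$ have total mean at most $x/6$, then

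$$\mathrm P\Big(\sum_i\xi_i>x\Big)\le2^{-x/z}.\tag{A.1}$$

Put $G(y)=\mathrm E\{X\,\mathrm I(Y\le y)\}$. Rounding changes $G$, the averages in (4.2) and the expression (4.4) by $O(1/N)$, uniformly in their arguments. These errors are absorbed below.

**Lemma A.1.** *If $A$ is large enough, then with probability $1-O(1/N)$ no list overflows, every block of level $j$ has $|\hat c-q|\le w_j/2$, and $\|\hat g-G(q)\|\le C\ell^2/\sqrt N$.*

*Proof.* Fewer than $2N$ blocks are formed, and their index sets are nonrandom. Fix a block of level $j$. Put $t=2^j$ and take $y\in\{q,q\pm w_j/2\}$.

A coin toss at level $i\le j$ changes $\widehat G(y)$ by $\pm W_{i-1}X\,\mathrm I(Y\le y)$. Let $\Delta(y)$ be the sum of these changes over the construction of the block. They are martingale differences.

Level $i$ has $2^{j-i}$ merges, each with at most $2m_0$ tosses. The squared bounds on the increments therefore sum to at most $2m_0tj$. The inequalities of Azuma and Hoeffding give, with probability $1-O(N^{-2})$,

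$$\Big\|\frac1t\Big\{\sum_{i\in\text{block}}X_i\,\mathrm I(Y_i\le y)+\Delta(y)\Big\}-G(y)\Big\|_\infty\le C\ell\sqrt{m_0/t}\le CA^{-1/2}w_j.\tag{A.2}$$

Here $C$ does not depend on $A$.

Attach a sequence of coins to each observation in advance. Count the observations of the block that have $|Y_i-q|\le2w_j$ and would survive their first $\lfloor j/2\rfloor$ tosses. The count is binomial with mean at most $6C_0A\ell^2$. By (A.1), it is at most $m_0$ with probability $1-O(N^{-2})$.

Assume these events for all blocks, and use induction on $j$. Level $0$ is immediate. At level $j$, the windows of all constituent blocks contain $[q-w_j/2,q+w_j/2]$. Hence, before pruning, $\widehat G(y)$ equals the expression in braces in (A.2).

At each of the points $q\pm w_j/2$ that lies in $[0,1]$, $G_1$ differs from $\tau$ by at least $w_j/(2C_0)$. For large $A$, monotonicity of $\widehat G_1$ gives $|\hat c-q|\le w_j/2$. The pruned list then lies within $2w_j$ of $q$, so it does not overflow.

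Finally, each coordinate of $X$ is bounded in absolute value by the first. Thus

$$\|\widehat G(\hat c)-\widehat G(q)\|_\infty\le\widehat G_1(q+w_j/2)-\widehat G_1(q-w_j/2)\le Ctw_j.$$

Apply this and (A.2) at $j=j_*$. ∎

**Lemma A.2.** *With probability $1-O(1/N)$, $\|\hat\delta-\delta\|\le C\ell^2/\sqrt N$.*

*Proof.* Put $a(z)=\mathrm E\{X\Lambda(X^\top z)\}$. Apply Hoeffding's inequality on a $1/N$-net of $\{\|z\|_1\le C_0\}$. With probability $1-O(1/N)$, the averages in (4.2) are uniformly within $C\sqrt{\ell/N}$ of $a(z)-\mathrm EX$ and $\mathrm E\Lambda'(X^\top z)$.

By (4.1) and Lemma A.1, $\|a(\hat\beta)-a(\beta)\|\le C\ell^2/\sqrt N$. By C2,

$$(z-\beta)^\top\{a(z)-a(\beta)\}\ge C_0^{-1}\Lambda'(C_0)\|z-\beta\|^2.$$

Hence $\|\hat\beta-\beta\|\le C\ell^2/\sqrt N$, and the claim follows. ∎

*Proof of Theorem 4.1.* The blocks use $O(\ell^4)$ bits and the moments use $O(\ell^{p+1})$. Together with the counters, they fit in $B/2$ bits. A table entry uses $O(\ell)$ bits, so a table with at most $C\ell^2B'$ entries does not overflow. Note that $h\ge N^{-1/3}/2$.

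*Size of the tables.* Work on the event of Lemma A.1. At a node with $t=t_v$, the window $I_v$ lies within $C\ell^2/\sqrt t$ of $q$. The table is therefore confined to a nonrandom set of at most $C\ell^2/(h\sqrt t)+2$ cells. This suffices if $t\ge h^{-2}$. Suppose that $t<h^{-2}$.

In the renewable setting, the table is empty.

In the one-shot and scheduled settings, all observations below the node share one residue class. At most $\nu=C\ell^2/(Dh\sqrt t)+1$ cells can then be occupied. The number of observations in these cells is binomial with mean at most $C_0th\nu$. Use the number of cells if $th\ge1$, and use (A.1) otherwise. With probability $1-O(N^{-2})$, the number of entries is at most

$$C\ell^2\Big(1+D^{-1}\min\{\sqrt t,\ 1/(h\sqrt t)\}\Big).$$

This is at most $C\ell^2B'$ by (4.3). In the one-shot setting we use $t=k$, and in the scheduled setting the minimum is at most $h^{-1/2}$.

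In the mergeable setting, comparing the number of cells with the number of admitted observations gives

$$C\ell^2\Big(1+\min\{1/(h\sqrt t),\ \sqrt t/D\}\Big)\le C\ell^2\{1+(hD)^{-1/2}\}\le C\ell^2B'.$$

A union bound over nodes excludes overflow with probability $1-O(1/N)$.

*Usable sample size.* We claim that $n_x\ge N/(2D)$ for every cell.

- In the renewable setting, $D=1$ and $n_x\ge N-h^{-2}$.
- In the one-shot setting, $n_x\ge k\lfloor b/D\rfloor$. If $D>1$, then $k<h^{-2}$ and $kD\le2\sqrt k/h\le2h^{-2}\le N$. Thus $b\ge D$.
- In the scheduled setting, the class totals differ by at most $h^{-2}$. So $n_x\ge N/D-h^{-2}$, and $Dh^{-2}\le2h^{-5/2}=o(N)$.
- In the mergeable setting, the claim holds with probability $1-o(1)$ by Chebyshev's inequality.

*Accuracy.* Every $I_v$ contains $[q-w_{j_*}/2,q+w_{j_*}/2]$, and hence contains $\hat q$. The cell of $\hat q$ is therefore never erased. Since $w_{j_*}<h$, it is one of at most two nonrandom cells.

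Given the sets $E_i$, expression (4.4) on either cell is an ordinary projection density estimator from $n_x$ iid observations. Its bias is at most $Ch^s$ uniformly on the cell. Each coefficient has variance at most $C_0/n_x$, and $|e_{x,j}|\le Ch^{-1/2}$. Since $f$ is Lipschitz, with probability at least $0.9$,

$$|\hat f-f(q)|\le C\Big\{h^s+\sqrt{D/(Nh)}+\ell^2/\sqrt N\Big\}\le Ch^s.$$

Lemma A.2 completes the proof. ∎

Let $h_*$ solve $Nh_*^{2s+1}\phi_B(h_*)=1$. Up to constants, $h_*^s$ is the rate stated in Theorem 5.1 or 5.2 for the corresponding setting. The function $\phi_B$ is nondecreasing and $\phi_{B'}\ge\ell^{-8}\phi_B$, so $h\le\ell^Ch_*$. In the renewable setting, $h\le h_*$. All the upper bounds in Section 5 follow.

## Appendix B. Lower Bounds in Theorem 5.1

### B.1. The testing problem

Choose a smooth function $g$ on $[0,1]$ that vanishes near $\tau$ and satisfies $\int_0^\tau g=-1$ and $\int_\tau^1g=1$. Let the nonconstant covariates be uniform on $[-1,1]^{p-1}$. Choose $\beta^0$ with small nonzero slopes and $\mathrm E\Lambda(X^\top\beta^0)=1-\tau$.

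Let $\mathcal C$ be an interval of small fixed length $\gamma$, centered at $\tau$, on which $g=0$. For $\theta\in\mathcal C$, define $P_\theta$ by giving $Y$ the conditional density

$$1+\{\Lambda(X^\top\beta^0)-1+\theta\}\,g(y).$$

We take the slopes and $\gamma$ small enough that this lies in $[1/2,3/2]$. Integration gives $P_\theta(Y>\theta\mid X)=\Lambda(X^\top\beta^0)$. Thus $q=\theta$, condition C3 holds, and $f(q)=1$.

From now on $h$ is a new small parameter with $K=\gamma/h$ an integer. Divide $\mathcal C$ into $K$ equal cells, identified with their set of midpoints $\Theta$. Write $\operatorname{ave}_\theta$ for the average over $\Theta$.

Take a smooth $\psi$ supported in $(-1/2,1/2)$, with $|\psi|\le1$, $\psi(0)=1$, and integral zero on each side of $0$. For $\theta\in\Theta$, put

$$\psi_\theta(y)=\psi\{(y-\theta)/h\},\qquad\varepsilon=h^s,\qquad dQ_\theta=\{1+\varepsilon\psi_\theta(Y)\}\,dP_\theta.$$

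Under $Q_\theta$, the covariate law, the quantile and the logit coefficient are unchanged, while $f(q)=1+\varepsilon$. Both laws belong to $\mathcal P$. Their UQPEs differ by at least $ch^s$ in every slope coordinate.

We use the following criterion.

> **(T)** Suppose that, for every value of the public seed, the inputs to the final estimator have Kullback–Leibler divergence at most $1/50$ between $Q_\theta$ and $P_\theta$ for at least three quarters of the $\theta\in\Theta$. Then the error is at least $ch^s$.

Indeed, Pinsker's inequality bounds the total variation distance by $0.1$ for those $\theta$. Consider any radius smaller than half the separation of the two UQPEs. The failure probability, averaged over the seed, $\theta$ and the two hypotheses, is at least $0.75\times0.45>1/4$.

### B.2. The information in one summary

Let $O_i=(X_i,Y_i)$ if $Y_i\notin\mathcal C$, and $O_i=(X_i,*)$ otherwise. For a group of observations, let $O$ collect these variables.

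Given $O$, the hidden outcomes are iid uniform on $\mathcal C$ under every $P_\theta$. **Conditional laws given $O$ therefore do not depend on $\theta$**, and we write them without a subscript.

The first lemma expresses that $t$ observations locate the quantile only to accuracy $t^{-1/2}$. Its proof bounds the integral of the maximized likelihood, a quantity due to Shtarkov (1987).

**Lemma B.1.** *Let $O$ come from $t$ observations. If $a_\theta(O)\ge0$ and $\sum_{\theta\in\Theta}a_\theta(O)\le z$ for a constant $z$, then*

$$\operatorname{ave}_\theta\mathrm E_\theta a_\theta(O)\le C_1zh\sqrt t,$$

*where $C_1\ge1$ is a constant.*

*Proof.* Let $p_\theta$ be the density of $O$. Its Fisher information for $\theta\in\mathcal C$ is at most $2t\int g^2$. By the Cauchy–Schwarz inequality,

$$\int\sup_\theta p_\theta\le1+\int_{\mathcal C}\int|\partial_\theta p_\theta|\,d\theta\le C\sqrt t.$$

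The average in question is at most $(z/K)\int\sup_\theta p_\theta$. ∎

Fix the public seed. For a group of $t$ observations with summary $M$, define

$$S_\theta=\sum_i\psi_\theta(Y_i),\qquad\mathcal I(\theta)=\mathrm E_\theta\big[\mathrm E(S_\theta\mid M,O)^2\big].$$

**Lemma B.2.** *The divergence of the raw observations is at most $t\varepsilon^2h$. If $t\varepsilon^2h\le1$, the divergence of $(M,O)$ is at most*

$$2\varepsilon^2\mathcal I(\theta)+2(t\varepsilon^2h)^2.$$

*Proof.* One observation has chi-squared divergence $\alpha=\varepsilon^2\mathrm E_\theta\psi_\theta^2\le\varepsilon^2h$. This proves the first claim.

The likelihood ratio of the group is $1+\varepsilon S_\theta+\mathrm{Rem}$. By orthogonality,

$$\mathrm E_\theta\mathrm{Rem}^2=(1+\alpha)^t-1-t\alpha\le(t\alpha)^2.$$

Take conditional expectations given $(M,O)$, and bound the divergence by the chi-squared divergence. ∎

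For a discrete variable $M$ and a bounded variable $W$, Jensen's inequality gives

$$\mathrm E(W\mid M=\omega)\le\log\frac1{\mathrm P(M=\omega)}+\log\mathrm Ee^W.\tag{B.1}$$

If $M$ has $B$ bits, the first term on the right has mean at most $B$. The next lemma combines Lemma B.1 with a Bernstein-type version of the argument of Barnes, Han, and Özgür (2020).

**Lemma B.3.** *If $t,K\le N$, every $B$-bit summary satisfies*

$$\operatorname{ave}_\theta\mathcal I(\theta)\le CBh\sqrt t\,(th+\ell).$$

*Proof.* Condition on $O$, and put $\sigma^2=t/K$. For $u\in[-1,1]^\Theta$, each variable $\sum_\theta u_\theta\psi_\theta(Y_i)$ is centered and bounded by $1$. Its variance is at most $\|u\|^2/K$. Hence $\log\mathrm E(e^{\langle u,S\rangle}\mid O)\le\sigma^2\|u\|^2$.

Put $\xi=12\sigma^2+20\ell$ and $z_\theta=\mathrm E(S_\theta\mid M=\omega,O)$. Apply (B.1) with $u_\theta=z_\theta\mathrm I(|z_\theta|\le\xi)/\xi$. This gives

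$$\sum_\theta z_\theta^2\,\mathrm I(|z_\theta|\le\xi)\le2\xi\log\frac1{\mathrm P(M=\omega\mid O)}.$$

For the other coordinates, use $z^2\mathrm I(|z|>\xi)\le4(|z|-\xi/2)_+^2$, whose right side is convex. Also, $|S_\theta|$ is at most the number of observations in cell $\theta$. By Jensen's inequality and (A.1), each such term has conditional mean at most $4N^22^{-\xi/2}\le N^{-2}$.

Thus $\sum_\theta\mathrm E(z_\theta^2\mid O)\le3\xi B$. Apply Lemma B.1. ∎

*Proof of the lower bounds in Theorem 5.1.* For (i), take $h$ of order $cN^{-1/(2s+1)}$ with $c$ small. The whole sample has divergence at most $Nh^{2s+1}\le1/50$, so (T) applies.

For (ii) and (iii), take $h=c\ell^{-1/(2s+1)}h_*$, rounded down so that $K$ is an integer. Then $\ell Nh^{2s+1}\phi_B(h)\le c^{2s+1}$. If $\phi_B(h)=1$, the bound for the raw observations suffices. Assume that $\phi_B(h)<1$.

In (ii) we then have $h\sqrt k<1$, and so $k\varepsilon^2h\le h\sqrt k\le\phi_B(h)$. Given the seed, the batch summaries are independent. By Lemmas B.2 and B.3, their total divergence, averaged over $\theta$, is at most

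$$\frac Nk\Big\{C\varepsilon^2Bh\sqrt k\,(kh+\ell)+2(k\varepsilon^2h)^2\Big\}\le C\ell Nh^{2s+1}\phi_B(h).$$

In (iii), cut the balanced binary tree at a depth where every subtree has between $1/(2h)$ and $3/h$ observations. There are at most $2Nh$ such subtrees, and the estimate depends on the data only through their summaries. The average total divergence is at most

$$CNh\big(\varepsilon^2B\sqrt h\,\ell+\varepsilon^4\big)\le C\ell Nh^{2s+1}\phi_B(h).$$

For small $c$, both bounds are at most $1/200$. Markov's inequality and (T) finish the proof. ∎

## Appendix C. Lower Bound in Theorem 5.2

### C.1. Two lemmas on random sets

A random subset $Z$ of $\Theta$ is *$\rho$-spread* if $\mathrm P(F\subseteq Z)\le\rho^{|F|}$ for every $F\subseteq\Theta$. Any random subset of a $\rho$-spread set is again $\rho$-spread.

This notion is central in Alweiss et al. (2021) and Frankston et al. (2021). Our use of conditional inclusion probabilities to study unions of independent sets was suggested by Gilmer (2022).

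The first lemma says that a short message can single out only a few elements of a spread set.

**Lemma C.1.** *Let $Z$ be $\rho$-spread and let $M$ have $B$ bits. Put $H=\{x:\mathrm P(x\in Z\mid M)>4\rho\}$. Then $\mathrm E|Z\cap H|\le2B$.*

*Proof.* For a fixed set $F$,

$$\mathrm Ee^{|Z\cap F|}=\sum_{F'\subseteq F}(e-1)^{|F'|}\,\mathrm P(F'\subseteq Z)\le e^{2\rho|F|}.$$

Apply (B.1) with $F$ equal to the value of $H$ on $\{M=\omega\}$. By the definition of $H$, $2\rho|F|\le\frac12\mathrm E(|Z\cap F|\mid M=\omega)$. Rearrange and average over $\omega$. ∎

The second lemma divides a spread set into a few parts. The elements of each part are hard to predict from a suitable past. Order $\Theta$ from left to right.

**Lemma C.2.** *Let $Z$ be $\rho$-spread, with $\rho\le1$ and $K\le N$. Put $Z_1=Z$, and define recursively*

$$\pi_{a,x}=\mathrm P\big(x\in Z_a\mid Z_a\cap\{y:y<x\}\big),\qquad F_a=\{x\in Z_a:\pi_{a,x}\le e^2\rho\},\qquad Z_{a+1}=Z_a\setminus F_a.$$

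*For $L=\lceil(2+8\ell)^2\rceil$, we have $\mathrm E|Z_{L+1}|\le N^{-6}$.*

*Proof.* The set $Z_a$ is $\rho$-spread, so $\mathrm P(Z_a=F)\le\rho^{|F|}$. Its entropy is therefore at least $\mathrm E|Z_a|\log(1/\rho)$.

By the chain rule, the entropy is at most $\sum_x\mathrm E\{\pi_{a,x}\log(e/\pi_{a,x})\}$. Since $\mathrm E|Z_a|=\sum_x\mathrm E\pi_{a,x}$, we obtain

$$\mathrm E|Z_a|\le\sum_x\mathrm E\Big\{\pi_{a,x}\log\frac{e^2\rho}{\pi_{a,x}}\Big\}.$$

Put $\kappa=2+8\ell$. The expression in braces is negative if $\pi_{a,x}>e^2\rho$. It is at most $\kappa\pi_{a,x}$ if $\pi_{a,x}\ge N^{-8}$, and at most $\kappa N^{-8}$ otherwise. Hence $\mathrm E|Z_a|\le\kappa(\mathrm E|F_a|+N^{-7})$, which gives

$$\mathrm E|Z_{a+1}|\le(1-1/\kappa)\,\mathrm E|Z_a|+N^{-7}.$$

Iteration yields $\mathrm E|Z_{L+1}|\le Ne^{-\kappa}+\kappa N^{-7}\le N^{-6}$. ∎

### C.2. Parameters and an auxiliary tree

If $B\ge N^{1/(4s+2)}$, then $R_*=R_0$ and Theorem 5.1(i) applies. Assume that $B<N^{1/(4s+2)}$.

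Let $r$ be the smallest power of two exceeding $e^{\sqrt{\ell\log\ell}}$. Put

$$m=\lceil10\ell\rceil,\qquad V=1000\,(2Lm)^{\lceil\ell/\log r\rceil},\qquad\Gamma=12C_1V\sqrt r.$$

Each of $r,V,\Gamma$ is at most $e^{C\sqrt{\ell\log\ell}}$. Choose the largest $h$ for which $K$ is an integer and

$$h^{s+1}\,\Gamma B\sqrt{Nr}\le1/V.\tag{C.1}$$

Equality then holds up to a factor $1+o(1)$. In particular, $h^s\ge e^{-C\sqrt{\ell\log\ell}}R_*$, so it suffices to verify (T).

Our assumption on $B$ gives $K\le N$ and $Bh\le N^{-1/(4s+2)}$. Define

$$t_j=r^j,\qquad\rho_j=\Gamma Bh\sqrt{t_j}.$$

Then $1/K\le\rho_0\le1$. Let $J$ be the largest integer with $\rho_J\le1$. Put $T=t_J$ and $\eta=\varepsilon\sqrt{N/T}$.

We have $(\Gamma Bh)^{-2}/r<T\le(\Gamma Bh)^{-2}$. Together with (C.1) and $s\ge1$, this gives

$$\eta\le1/V,\qquad T^2\le N,\qquad T\varepsilon^2h=o(1),\qquad NT\varepsilon^4h^2=o(1).\tag{C.2}$$

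For the second claim, note that

$$T^2/N\le(\Gamma^4B^4h^{2s+2}N)^{-1}\le\{1+o(1)\}V^2r/\Gamma^2<1.$$

The last two quantities in (C.2) are at most $h^{2s-1}$ and $Nh^{2s+2}$, respectively.

Fix a mergeable procedure and its public seed. Run it on a perfect binary tree with $T$ leaves. For now, give the observations iid uniform indices from $\{1,\dots,N\}$. On a subtree with a repeated index, let the summary be constant. Include the indices in $O$. Their law does not depend on $\theta$, so Lemma B.1 still holds.

A node is at *stage $j$* if it has $t_j$ leaves below it. Its *history* $\mathcal H_v$ consists of the observations, indices and private randomness in its subtree. The histories at one stage are iid, and the same function maps each history to its summary. This is where mergeability is used.

Let $u=(u_\theta)_{\theta\in\Theta}$ be a bounded function of a stage-$j$ history. With $(M,O)$ denoting the variables at the top of the auxiliary tree, define

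$$\|u\|_\theta=\Big\|\mathrm E\Big[\sum_{v\text{ at stage }j}\{u_\theta(\mathcal H_v)-\mathrm E_\theta u_\theta\}\ \Big|\ M,O\Big]\Big\|_{L^2(P_\theta)},\qquad\Phi(u)=\operatorname{ave}_\theta\min\{1,\eta\|u\|_\theta\}.$$

The functional $\Phi$ is subadditive, and $\Phi(zu)\le z\Phi(u)$ for $z\ge1$. It is unchanged if $u$ is replaced by its sum over the $r$ stage-$j$ descendants of a stage-$(j+1)$ node.

The pair $(M,O)$ is a function of the independent pairs $(M_v,O_v)$ at stage $j$ and of further independent randomness. Conditioning first on all of these gives

$$\|u\|_\theta^2\le\frac T{t_j}\,\mathrm E_\theta\big[\mathrm E(u_\theta\mid M_v,O_v)^2\big].\tag{C.3}$$

Call $u$ *thin* if it takes values in $[-1,1]^\Theta$ and its support is $\rho_j$-spread conditionally on $O_v$. Let $\Phi_j$ be the supremum of $\Phi(u)$ over the thin functions at stage $j$. By (C.2) and (C.3), $\Phi_J\le1/V$.

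### C.3. The induction

**Lemma C.3.** *For $0\le j<J$, we have $\Phi_j\le3/V+Lm\,\Phi_{j+1}$.*

*Proof.* Let $u$ be thin at stage $j$. Every object below is constructed from conditional laws given $O_v$, so none depends on the true parameter.

*Step 1: cells that the summary does not single out.* Put

$$H=\{x:\mathrm P(u_x\ne0\mid M_v,O_v)>4\rho_j\},\qquad Z=H\cap\operatorname{supp}u.$$

Then $u=u\mathrm I_{H^c}+u\mathrm I_Z$. Given $(M_v,O_v)$, each coordinate of $u\mathrm I_{H^c}$ has mean at most $4\rho_j$ in absolute value. By (C.3) and (C.1),

$$\Phi(u\mathrm I_{H^c})\le4\eta\rho_j\sqrt{T/t_j}=4\varepsilon\Gamma Bh\sqrt N\le1/V.\tag{C.4}$$

*Step 2: the true cell is rarely singled out.* Lemma C.1 gives $\mathrm E(|Z|\mid O_v)\le2B$. Put $\mu(\theta)=P_\theta(\theta\in Z)$. By Lemma B.1,

$$\operatorname{ave}_\theta\mu(\theta)\le2C_1Bh\sqrt{t_j}.$$

Call $\theta$ *good* if $\mu(\theta)\le2C_1VBh\sqrt{t_j}$, which is the same as

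$$6r\mu(\theta)\le\rho_{j+1}.\tag{C.5}$$

At most a fraction $1/V$ of the $\theta$ are not good.

*Step 3: pooling $r$ descendants.* Apply Lemma C.2 to $Z$, conditionally on $O_v$ and with $\rho=\rho_j$. Put

$$\alpha_{a,x}=\pi_{a,x}\,\mathrm I(\pi_{a,x}\le e^2\rho_j).$$

This is the probability that $x\in F_a$, given $O_v$ and the part of $Z_a$ to the left of $x$.

Now take a stage-$(j+1)$ node. Use superscripts $i=1,\dots,r$ for its stage-$j$ descendants. For $a\le L$, define

$$A_{a,x}=\sum_i\alpha^i_{a,x},\qquad n_{a,x}=\sum_i\mathrm I(x\in F_a^i),$$

$$u^{(a)}_x=\frac1m\,\mathrm I(A_{a,x}\le\rho_{j+1},\ n_{a,x}\le m)\sum_iu^i_x\,\mathrm I(x\in F^i_a).$$

We claim that $u^{(a)}$ is thin at stage $j+1$. Its coordinates lie in $[-1,1]$ by construction.

Condition on the node's variable $O$, and reveal $Z_a^1,\dots,Z_a^r$ cell by cell from the left. The descendants are conditionally independent, and $A_{a,x}$ is known before cell $x$ is revealed. The event

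$$\{A_{a,x}\le\rho_{j+1},\ n_{a,x}\ge1\}$$

is therefore decided when $x$ is revealed, and has probability at most $\rho_{j+1}$ given the past. It contains the event $\{u^{(a)}_x\ne0\}$. Successive conditioning shows that the support of $u^{(a)}$ is $\rho_{j+1}$-spread, as claimed.

*Step 4: the truncations are negligible.* Write

$$\sum_iu^i\mathrm I_{Z^i}=m\sum_{a=1}^Lu^{(a)}+\zeta.\tag{C.6}$$

For each $i$, the sets $F_1^i,\dots,F_L^i,Z_{L+1}^i$ partition $Z^i$. Hence $|\zeta_\theta|\le r$. Moreover, $\zeta_\theta=0$ unless one of the following occurs:

- $\theta\in Z^i_{L+1}$ for some $i$;
- $A_{a,\theta}>\rho_{j+1}$ for some $a$;
- $n_{a,\theta}>m$ for some $a$.

Let $\theta$ be good. Under $P_\theta$, both $A_{a,\theta}$ and $n_{a,\theta}$ are sums of independent variables with total mean at most $r\mu(\theta)$. Their summands are bounded by $e^2\rho_j$ and $1$, respectively. Lemma C.2, (C.5) and (A.1) give

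$$P_\theta(\zeta_\theta\ne0)\le rN^{-6}+L\big(2^{-\sqrt r/e^2}+2^{-m}\big)\le N^{-5}.$$

By (C.3), $\eta\|\zeta\|_\theta\le\sqrt N\,rN^{-5/2}\le1/V$. Adding the contribution of the $\theta$ that are not good gives $\Phi(\zeta)\le2/V$.

Combining this with (C.4) and (C.6) proves the lemma. ∎

### C.4. Completion of the proof

Since $T\le N$, we have $J\le\ell/\log r$. Iterating Lemma C.3 gives

$$\Phi_0\le3(2Lm)^J/V\le0.003.$$

At stage $0$, take $u_\theta=\psi_\theta(Y)$. Its support has at most one cell, and each cell has conditional probability at most $1/K\le\rho_0$. Thus $u$ is thin. Also $\|u\|_\theta^2=\mathcal I(\theta)$, the information in the top summary of the auxiliary tree. By Markov's inequality,

$$(N/T)\,\varepsilon^2\mathcal I(\theta)\le0.03^2\tag{C.7}$$

for at least nine tenths of the $\theta$.

Now construct the actual tree. Form $\lfloor N/T\rfloor$ perfect binary trees with $T$ leaves each. Join them and the remaining leaves into a binary tree in any fixed way. Assign the indices $1,\dots,N$ to the leaves by a uniformly random permutation. Give the final estimator this permutation, the group summaries and the remaining raw observations.

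The indices of one group have the law of iid indices conditioned to be distinct. By (C.2), the conditioning event has probability at least $1-T^2/(2N)\ge1/2$. The group's information, averaged over the permutation, is therefore at most $2\mathcal I(\theta)$.

Given the permutation, the groups are independent. For every $\theta$ satisfying (C.7), Lemma B.2 and (C.2) bound the total divergence by

$$4(N/T)\varepsilon^2\mathcal I(\theta)+2NT\varepsilon^4h^2+T\varepsilon^2h\le0.0036+o(1)<1/50.$$

This holds for every seed. The argument for (T) shows that the failure probability at radius $ch^s$, averaged also over the permutation, exceeds $1/4$. It therefore exceeds $1/4$ for some fixed tree and some law in $\mathcal P$. This proves Theorem 5.2. ∎

*Proof of Corollary 5.1.* Part (i) follows by comparing each term in Theorem 5.1(ii) with $R_0$ and substituting $b=N/k$. In part (ii), necessity follows from Theorem 5.1(iii) and $R_{\rm sch}\le R_{\rm mrg}$. Sufficiency follows from the upper bound in Theorem 5.2. ∎

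## References

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022), "The Role of Interactivity in Structured Estimation," arXiv:2203.06870.

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. (2013), "Mergeable Summaries," *ACM Transactions on Database Systems*, 38, Article 26.

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021), "Improved Bounds for the Sunflower Lemma," *Annals of Mathematics*, 194, 795–815.

Barnes, L. P., Han, Y., and Özgür, A. (2020), "Lower Bounds for Learning Distributions under Communication Constraints via Fisher Information," *Journal of Machine Learning Research*, 21.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010), "On Distributing Symmetric Streaming Computations," *ACM Transactions on Algorithms*, 6. Earlier version, arXiv:cs/0611108.

Firpo, S., Fortin, N. M., and Lemieux, T. (2009), "Unconditional Quantile Regressions," *Econometrica*, 77, 953–973.

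Frankston, K., Kahn, J., Narayanan, B., and Park, J. (2021), "Thresholds versus Fractional Expectation-Thresholds," *Annals of Mathematics*, 194, 475–495.

Gilmer, J. (2022), "A Constant Lower Bound for the Union-Closed Sets Conjecture," arXiv:2211.09055.

Huggins, J. H., Adams, R. P., and Broderick, T. (2017), "PASS-GLM: Polynomial Approximate Sufficient Statistics for Scalable Bayesian GLM Inference," *Advances in Neural Information Processing Systems*, 30.

Jiang, R., and Yu, K. (2024), "Unconditional Quantile Regression for Streaming Datasets," *Journal of Business & Economic Statistics*, 42, 1143–1154.

Kato, R., and Sasaki, Y. (2026), "Root-$n$ Asymptotically Normal Estimation of Unconditional Quantile Partial Effects," arXiv:2612.00350.

Luo, L., and Song, P. X.-K. (2020), "Renewable Estimation and Incremental Inference in Generalized Linear Models with Streaming Data Sets," *Journal of the Royal Statistical Society*, Series B, 82, 69–97.

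Munro, J. I., and Paterson, M. S. (1980), "Selection and Sorting with Limited Storage," *Theoretical Computer Science*, 12, 315–323.

Price, E., and Xun, Z. (2024), "Spectral Guarantees for Adversarial Streaming PCA," arXiv:2408.10332.

Quan, M., and Lin, Z. (2024), "Optimal One-Pass Nonparametric Estimation under Memory Constraint," *Journal of the American Statistical Association*, 119. arXiv:2208.08668.

Schifano, E. D., Wu, J., Wang, C., Yan, J., and Chen, M.-H. (2016), "Online Updating of Statistical Inference in the Big Data Setting," *Technometrics*, 58, 393–403.

Shtarkov, Y. M. (1987), "Universal Sequential Coding of Single Messages," *Problems of Information Transmission*, 23, 175–186.

Volgushev, S., Chao, S.-K., and Cheng, G. (2019), "Distributed Inference for Quantile Regression Processes," *Annals of Statistics*, 47, 1634–1662.

Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013), "Information-Theoretic Lower Bounds for Distributed Statistical Estimation with Communication Constraints," *Advances in Neural Information Processing Systems*, 26.
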